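# The Optimal Pool Size for Diverse Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

PoolDPP approximates a size-$K$ determinantal point process (DPP) by selecting from an importance-weighted pool of $N$ independent proposals. Prada-Corral et al. (2026) bound its KL error by roughly $K^2\rho/N$, where $\rho$ is the second moment of the inclusion ratio $u$. We prove the bound $K\,\mathbb E\log(1+(64Ku/N)^2)$, where the expectation is over a random member of a target set. It holds for every $N\ge K$, with no moment assumption. When $u$ has a bounded third moment, the error is therefore $O(K^3/N^2)$, and the sufficient pool size falls from order $K^2$ to order $K^{3/2}$. Lower bounds show that both exponents are optimal. We also identify the sharp leading constant, and show that a proposal with the target's marginals needs a pool of only order $K^{4/3}$. The upper bounds hold for every target with a log-concave generating polynomial.

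## 1 Introduction

A committee picked from a shortlist inherits the accidents of that shortlist, and so does a set of strings picked from a language model's samples. PoolDPP (Prada-Corral et al., 2026) draws $N$ candidates, weights them, and selects $K$ of them with a DPP. Drawing the candidates is the expensive step, so we want the pool to be as small as accuracy permits.

How small can it be? The main theorem of Prada-Corral et al. bounds the KL divergence between the target and the sampler's output by $K^2\rho/(N-K+1)$, where $\rho\ge1$ measures the mismatch of the proposal. Like the bounds of Huggins and Roy (2019) for sequential Monte Carlo, it controls the error through the relative variance of an estimated normalizer. That variance is at least $K^2(\rho-1)/N$. Under a fixed amount of mismatch, the argument thus cannot give a rate better than $1/N$ or a pool smaller than order $K^2$.

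Other work obtains smaller pools under stronger hypotheses or with different algorithms. Durfee et al. (2017) preserve the law of a random spanning tree with order $K^{3/2}$ sampled edges, using a proposal very close to the target's marginals; see also Li and Yang (2026). Their argument also bounds the variance of the normalizer, which can fail to concentrate below that size. Intermediate sampling uses pools of order $K^2$ inside a rejection sampler (Dereziński, 2019) or a Markov chain (Anari and Dereziński, 2020). Anari et al. (2022) reduce the pools to nearly linear size, but run the chain for several rounds. Barthelmé et al. (2023) thin $O(K\log K)$ candidates to an exact projection DPP, by a rule that needs the target's projection kernel. For $K=1$, PoolDPP is importance resampling, whose bias is classically $O(1/N)$ (Skare et al., 2003; Agapiou et al., 2017; Deligiannidis et al., 2024). This points to a KL rate of $1/N^2$, but leaves the dependence on $K$ open.

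We determine the worst-case error of the unmodified sampler, up to constant factors, jointly in $K$ and $N$. Under a third-moment condition it is of order $K^3/N^2$. Hence the output is accurate throughout the range $K^{3/2}\ll N\ll K^2$, where the relative variance of the normalizer diverges for any fixed $\rho>1$. For a proposal with the target's marginals, our bound improves to $O(K^4/N^3)$, which passes the $K^{3/2}$ threshold of Durfee et al. The proof hides an exact target sample in the pool and adapts the remaining candidates to compensate for it.

## 2 Determinantal Point Processes

**$K$-DPPs.** Let $\mathcal Y$ be a countable base set, such as the set of all strings. A quality function $\kappa\ge0$ and a unit-norm embedding $\phi$ define the kernel $\mathbf L(x,y)=\sqrt{\kappa(x)\kappa(y)}\,\phi(x)^\top\phi(y)$. The **$K$-DPP** gives each $K$-subset $S$ probability $P(S)=\det(\mathbf L_S)/Z$, where we assume $0<Z<\infty$ (Kulesza and Taskar, 2012).

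**Log-concave targets.** For a distribution $P$ on $K$-subsets of $\mathcal Y$ and a finite $W\subseteq\mathcal Y$, let
$$g_W(z)=\sum_{S\subseteq W}P(S)\prod_{y\in S}z_y .$$
We call $P$ **log-concave** if every nonzero $g_W$ is log-concave on the positive orthant. We use three facts about the class of *Lorentzian* polynomials of Brändén and Huh (2020).

- **(L1)** Nonzero Lorentzian polynomials are log-concave on the positive orthant. Conversely, a log-concave homogeneous multiaffine polynomial with nonnegative coefficients is Lorentzian (their Thm. 2.30, with Anari and Dereziński, 2020, Lemma 7).
- **(L2)** If $f$ is Lorentzian, so are $(1+z_i\partial_j)f$ and $f(Az)$, for any matrix $A$ with nonnegative entries (their Prop. 2.7 and Thm. 2.10).
- **(L3)** Homogeneous stable polynomials with nonnegative coefficients are Lorentzian (their Prop. 2.2).

For a $K$-DPP, each $g_W$ is stable (Borcea et al., 2009; Anari et al., 2016), so $K$-DPPs are log-concave. Uniform distributions on the bases of a matroid are another example.

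## 3 Pool-Based Inference

**The sampler.** Let $q$ be a **proposal** that is positive on every item the target can contain. We discard the items with $q(y)=0$. The sampler draws a **pool** $Y_1,\dots,Y_N$ i.i.d. from $q$. It then selects a $K$-subset $I\subseteq[N]$ with probability proportional to
$$P(Y_I)\Big/\prod_{i\in I}q(Y_i),\qquad Y_I=\{Y_i:i\in I\},\tag{1}$$
and returns $Y_I$. Index sets that repeat an item have weight zero. For a $K$-DPP, (1) is proportional to the principal minor of the pool kernel with importance weights $\kappa/q$, so this procedure is exactly PoolDPP-Sampling.

A pool is **degenerate** if all the weights (1) vanish, and PoolDPP then redraws it. Our upper bounds also hold for any other fallback. We write $\overline P$ for the **marginal output law**, which averages over the pool and the selection.

**Inclusion ratios.** Define
$$\pi(y)=\frac{P(y\in S)}K,\qquad u(y)=\frac{\pi(y)}{q(y)},\qquad a(y)=\frac{Ku(y)}N .$$
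Here $\pi$ is the law of a random member of a target set, and $u$ is the **inclusion ratio**. The **load** $a(y)$ is the expected count of $y$ in a target set divided by its expected count in the pool. We write
$$\rho=\mathbb E_q[u^2]=\mathbb E_\pi[u],\qquad \tau=\mathbb E_q[u^3]=\mathbb E_\pi[u^2].$$

## 4 Algorithm Analysis

We give two upper bounds and then the lower bounds that match them. All proofs are in App. A.

**Finite-sample bound.** An item contributes quadratically in its load when the load is small, and logarithmically when it is large.

**Theorem 4.1 (Finite-sample bound).** *For every log-concave target, every proposal as in §3, and all $N\ge K\ge1$,*
$$\mathrm{KL}(P\|\overline P)\le K\,\mathbb E_{y\sim\pi}\log\left(1+\Big(\frac{64\,K\,u(y)}{N}\Big)^2\right).\tag{2}$$

▶ Proof in App. A.4.

**Corollary 4.2 (Moment bounds).** *In the same setting, for every $\alpha\in(0,2]$,*
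$$\mathrm{KL}(P\|\overline P)\le\frac{37^2\,K^3\tau}{N^2}\qquad\text{and}\qquad \mathrm{KL}(P\|\overline P)\le\frac{2K}\alpha\log\left(1+\Big(\frac{64K}N\Big)^\alpha\mathbb E_\pi[u^\alpha]\right).\tag{3}$$
*For a fixed target and proposal with $\rho<\infty$, we have $\mathrm{KL}(P\|\overline P)=o(1/N)$.*

▶ Proof in App. A.4.

The last statement improves the rate of Prada-Corral et al. on every instance that satisfies their hypothesis.

**The leading term.** At second order, only the variation of the load matters. Let $\zeta(b)=\min(b,\tfrac12)$.

**Theorem 4.3 (Sharp leading term).** *There is a universal constant $C$ such that, in the setting of Theorem 4.1,*
$$\sqrt{\mathrm{KL}(P\|\overline P)}\le\sqrt{\tfrac K2\operatorname{Var}_\pi\big(\zeta(a)\big)}+C\sqrt{K\,\mathbb E_\pi\log(1+a^3)} .\tag{4}$$
*In particular:*

1. *For a fixed target and proposal with $\tau<\infty$, $\ \limsup_{N\to\infty}N^2\,\mathrm{KL}(P\|\overline P)\le\tfrac12K^3\operatorname{Var}_\pi(u)$.*
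2. *If $q=\pi$, then $\mathrm{KL}(P\|\overline P)\le C^2K^4/N^3$.*

▶ Proof in App. A.5.

**Lower bounds.** The worst case already occurs when the items form $K$ orthogonal clusters. Anari et al. (2022, §1.3) use such targets to show that the normalizer fails to concentrate. With a mismatched proposal, they also bound the error of the output from below.

**Theorem 4.4 (Optimality).** *Suppose that degenerate pools are redrawn.*

1. *For every $K\ge1$ and $V>0$, there are a $K$-DPP and a proposal with $\operatorname{Var}_\pi(u)=V$ and $u\le1+2\sqrt V$ such that, for all $N\ge K$,*
$$\mathrm{KL}(P\|\overline P)\ge\Lambda:=\frac{K^3V}{2(N+2K\sqrt V)^2},\qquad \mathrm{TV}(P,\overline P)\ge1-2e^{-\Lambda/4}.$$
2. *For all $N\ge K\ge1$, $\alpha\in(0,2]$ and $M>1$, there are a $K$-DPP and a proposal with $\mathbb E_\pi[u^\alpha]\le M$ and*
$$\mathrm{KL}(P\|\overline P)\ge\frac K{27}\log\left(1+(M-1)\Big(\frac KN\Big)^\alpha\right).$$

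▶ Proof in App. A.6.

Part 1 attains the constant $\frac12$ of Theorem 4.3. It also shows that, even with $u\le2$, the total variation distance can tend to $1$ when $N=o(K^{3/2})$. Part 2 and (3) together give, for $M\ge2$,
$$\sup_{P,q:\ \mathbb E_\pi[u^\alpha]\le M}\mathrm{KL}(P\|\overline P)\;\asymp\;K\log\left(1+M\Big(\frac KN\Big)^\alpha\right),$$
with constants that depend only on $\alpha$. The pool size needed for error $\varepsilon\le1$ on this class is thus of order $K(MK/\varepsilon)^{1/\alpha}$. The case $\alpha=1$ shows that a bound depending on the proposal only through $\rho$ could not have improved on the quadratic pool size.

**Planting interpretation.** Place a target set at $K$ random positions and fill the other positions from $q$. The posterior law of the planted positions is then (1). This construction is standard (Andrieu et al., 2010; Anari and Dereziński, 2020), but its pool overrepresents items of high load, which causes a first-order error. We therefore generate the pool one position at a time, and reduce the background probability of each item according to the predicted chance that it is planted next. The first-order error cancels, and the posterior changes at a cost that is quadratic in the load. The aim is that of quiet planting (Krzakala and Zdeborová, 2009).

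The main work is to show that the predicted loads stay small on average. They form martingales, as marginals do in the localization arguments of Chen and Eldan (2022) and Anari et al. (2022). We control them with a potential function that loses no logarithmic factor and allows unbounded ratios.

## 5 Conclusion

Under a bounded third moment of the inclusion ratio, PoolDPP has worst-case KL error of order $K^3/N^2$. Pools of order $K^{3/2}$ are then sufficient, and in general necessary. A single inequality gives this result and the optimal rates under weaker moment conditions.

**Limitations.** We did not optimize the constant $64$ or compute $C$. For small pools, the bound of Prada-Corral et al. can be numerically smaller than (2). Like theirs, our bounds involve inclusion probabilities that are intractable for a full language model, and they do not cover the greedy MAP variant. For $q=\pi$, we do not know whether the exponent $4/3$ is optimal.

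## A Deferred Proofs

### A.1 The planted pool

Draw $S\sim P$ and assign its members to distinct positions of $[N]$ uniformly at random. The **label** $X_i$ is the item assigned to position $i$, or the blank symbol $\circ$ if there is none. Let $I=\{i:X_i\ne\circ\}$.

We generate $Y_1,\dots,Y_N$ recursively. Suppose that the joint law of $X$ and $Y_{\le n}$ has been defined, where $0\le n<N$. For $\xi\in\mathcal Y\cup\{\circ\}$ and $y\in\mathcal Y$, put
$$\eta_n(\xi)=\Pr(X_{n+1}=\xi\mid Y_{\le n}),\qquad b_n(y)=\frac{\eta_n(y)}{q(y)},\qquad \sigma_n=\mathbb E_q[b_n]=1-\eta_n(\circ),$$
$$B_n=\mathbb E_q[\zeta(b_n)],\qquad v_n(y)=\frac{1-\zeta(b_n(y))}{1-B_n},\qquad \nu_n(y)=q(y)v_n(y).$$
Then $\nu_n$ is a probability distribution, $B_n\le\min(\sigma_n,\frac12)$, and $\frac12\le v_n\le2$. Set $Y_{n+1}=X_{n+1}$ if this label is not blank. Otherwise draw $Y_{n+1}$ from $\nu_n$ with fresh randomness.

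Call the resulting law $Q$. In App. A.1–A.5, $\mathbb E$ refers to $Q$, and $\mathbb E_n$ conditions on $Y_{\le n}$. Sums over $x$ and $y$ range over $\mathcal Y$, and sums over $n$ range over $0,\dots,N-1$. Note that
$$b_0=a,\qquad \mathbb E[\eta_n(y)]=K\pi(y)/N .\tag{5}$$

**Lemma A.1 (Cost of planting).** *Let $\ell(z)=z-1-\log z$ and $h(b)=\mathbf 1\{b>\frac12\}(\frac12+\log2b)$. For every constant $c>0$,*
$$\mathrm{KL}(P\|\overline P)\le\sum_n\mathbb E\sum_y\eta_n(y)\Big[h(b_n(y))+\ell\big(c\,v_n(y)\big)\Big].$$

*Proof.* Let $Q'$ be the joint law of an i.i.d. pool and the index set drawn from (1), with a failure symbol in place of $I$ on degenerate pools. For every fallback, including redrawing, $\overline P(S)\ge Q'(Y_I=S)$. Under $Q$, the set $Y_I$ has law $P$. Data processing and the chain rule give
$$\mathrm{KL}(P\|\overline P)\le\mathrm{KL}(Q_Y\|q^{\otimes N})+\mathbb E\,\mathrm{KL}(Q_{I\mid Y}\|Q'_{I\mid Y}).\tag{6}$$

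**The pool.** Given $Y_{\le n}$, the density of $Y_{n+1}$ with respect to $q$ is
$$r=b_n+(1-\sigma_n)v_n\le b_n+1-\zeta(b_n),$$
because $B_n\le\sigma_n$. Where $b_n\le\frac12$, we get $r\log r\le0$. Elsewhere,
$$r\log r\le(b_n+\tfrac12)\log(b_n+\tfrac12)\le b_n\log2b_n+\tfrac12b_n .$$
By the chain rule, the first term of (6) is at most $\sum_n\mathbb E\sum_y\eta_n(y)h(b_n(y))$.

**The selection.** By Bayes' rule, $Q(I\mid Y)\propto P(Y_I)/\prod_{i\in I}\nu_{i-1}(Y_i)$. Since $|I|=K$, it follows that
$$Q'(I\mid Y)\propto Q(I\mid Y)\prod_{i\in I}z_i,\qquad z_i=c\,v_{i-1}(Y_i).$$
Let $W$ be the set of pool items. The polynomial $A(z)=\mathbb E[\prod_{i\in I}z_i\mid Y]$ is proportional to $g_W(\sum_iz_i\mathbf e_{Y_i}/\nu_{i-1}(Y_i))$, where $\mathbf e_y$ is a coordinate vector. So $\log A$ is concave, and its tangent plane at the all-ones vector gives $\log A(z)\le\sum_iQ(i\in I\mid Y)(z_i-1)$. Therefore
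$$\mathrm{KL}(Q_{I\mid Y}\|Q'_{I\mid Y})=\log A(z)-\sum_iQ(i\in I\mid Y)\log z_i\le\sum_iQ(i\in I\mid Y)\,\ell(z_i).$$
The $i$th term has expectation
$$\mathbb E\big[\mathbf 1\{X_i\ne\circ\}\,\ell(c\,v_{i-1}(X_i))\big]=\mathbb E\sum_y\eta_{i-1}(y)\,\ell(c\,v_{i-1}(y)).\qquad\square$$

### A.2 One step of the predicted loads

Fix $n\le N-2$ and a history $Y_{\le n}$ of positive probability. Write $m=N-n$ for the number of remaining positions. We drop the index $n$ from $\eta,b,\sigma,v$.

**Lemma A.2 (Two future labels).** *For every bounded function $f$ on $\mathcal Y\cup\{\circ\}$,*
$$\mathbb E_n[f(X_{n+1})f(X_{n+2})]\le\big(\mathbb E_nf(X_{n+1})\big)^2 .$$

*Proof.* Take a finite $W$ that contains $Y_1,\dots,Y_n$ and has $g_W\ne0$. Let $\partial_\circ$ be the identity operator, and let $D=\sum_{y\in W}\partial_y$. For labels in $W\cup\{\circ\}$,
$$Q(X_1=\xi_1,\dots,X_N=\xi_N)=\frac{(N-K)!}{N!}\,(\partial_{\xi_1}\cdots\partial_{\xi_N}g_W)(0).$$
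Multiply by the likelihood of the history, and sum over all labels except $\xi_{n+1}$ and $\xi_{n+2}$. Each summed future position contributes the operator $1+D$. Each past position $i$ contributes $\nu_{i-1}(Y_i)+\partial_{Y_i}$. On multiaffine polynomials, this is a positive multiple of translation by $\mathbf e_{Y_i}/\nu_{i-1}(Y_i)$. Hence
$$\mathbf M(\xi,\xi'):=Q(X_{n+1}=\xi,\ X_{n+2}=\xi',\ S\subseteq W\mid Y_{\le n})$$
is a positive multiple of the matrix $(\partial_\xi\partial_{\xi'}G(w))_{\xi,\xi'}$, where
$$G=(1+D)^{m-2}g_W,\qquad w=\sum_{i\le n}\mathbf e_{Y_i}/\nu_{i-1}(Y_i).$$

By (L1) and (L2), $(1+s\,\partial_t)^{m-2}g_W(z+t\mathbf 1)$ is Lorentzian in $(z,s,t)$. Setting $s=1$ and letting $t\downarrow0$ shows that $G$ is log-concave on the positive orthant. There, the matrix
$$\begin{pmatrix}G&\nabla G^\top\\ \nabla G&\nabla^2G\end{pmatrix}$$
has Schur complement $G\,\nabla^2\log G\preceq0$, so it has at most one positive eigenvalue. By continuity, the same holds at $w$, and thus for $\mathbf M$.

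Since also $\mathbf 1^\top\mathbf M\mathbf 1\ge0$, we obtain $(f^\top\mathbf Mf)(\mathbf 1^\top\mathbf M\mathbf 1)\le(f^\top\mathbf M\mathbf 1)^2$. Let $W\uparrow\mathcal Y$ and use dominated convergence. $\square$

**Lemma A.3 (Increments).** *We can write $\eta_{n+1}(y)=\eta(y)(1+J(y))$, where*
$$|J(y)|\le1,\qquad\mathbb E_nJ(y)=0,\qquad(m-1)\,\mathbb E_nJ(y)^2\le1.\tag{7}$$
*If $\sigma\le\frac14$, there is also a symmetric nonnegative array $R$ with $\sum_xR(x,y)\le\eta(y)$ and*
$$(m-1)\,\eta(y)\,\mathbb E_nJ(y)^2\le\frac{16}9\sum_xR(x,y)\min(b(x),1).\tag{8}$$

*Proof.* Given the history, the labels $X_{n+1},\dots,X_N$ are exchangeable with common law $\eta$. If $\eta(y)=0$, then $\eta_{n+1}(y)=0$ and we set $J(y)=0$. From now on we work on the support of $\eta$.

**A correlation kernel.** Define
$$k(\xi,\xi')=1-\frac{Q(X_{n+1}=\xi,X_{n+2}=\xi'\mid Y_{\le n})}{\eta(\xi)\eta(\xi')} .$$
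Lemma A.2 says that $k$ is positive semidefinite. Its diagonal is at most $1$, so $|k|\le1$.

Fix $y$ and let $f=k(\cdot,y)$, which has $\mathbb E_\eta f=0$. Expanding $\mathbb E_n(\sum_{i>n}f(X_i))^2\ge0$ gives
$$\sum_{\xi,\xi'}\eta(\xi)\eta(\xi')f(\xi)f(\xi')k(\xi,\xi')=-\mathbb E_n[f(X_{n+1})f(X_{n+2})]\le\frac{\mathbb E_\eta f^2}{m-1}.$$
By Cauchy–Schwarz for the kernel $k$, and $k(y,y)\le1$, the left side is at least
$$\Big(\sum_\xi\eta(\xi)f(\xi)k(\xi,y)\Big)^2=(\mathbb E_\eta f^2)^2 .$$
Thus
$$\sum_\xi\eta(\xi)k(\xi,y)^2\le\frac1{m-1}.\tag{9}$$

**The update.** Given $Y_{\le n}$ and $X_{n+1}$, the observation $Y_{n+1}$ is independent of $X_{n+2}$. So the claimed representation holds with $J(y)=-\mathbb E_{n+1}f(X_{n+1})$. Now (7) follows from $|f|\le1$, $\mathbb E_\eta f=0$, and (9).

**The gain at small loads.** Let $\sigma\le\frac14$, and note that $\sigma\ge\eta(y)>0$. On observing $Y_{n+1}=x$, the posterior probability that $X_{n+1}\ne\circ$ is
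$$\beta(x)=\frac{b(x)}{b(x)+(1-\sigma)v(x)}\le\frac{\min(b(x),1)}{1-\sigma},$$
because $v\ge1-\zeta(b)$ makes the denominator at least $1-\sigma$. We have
$$J(y)+f(\circ)=\beta(Y_{n+1})\big(f(\circ)-f(Y_{n+1})\big),$$
where the right side is read as zero if $\beta(Y_{n+1})=0$. Square this and take expectations, using $Q(Y_{n+1}=x\mid Y_{\le n})\,\beta(x)=\eta(x)$:
$$\mathbb E_nJ(y)^2+f(\circ)^2=\sum_x\eta(x)\beta(x)\big(f(x)-f(\circ)\big)^2\le\frac1{1-\sigma}\sum_x\eta(x)\beta(x)f(x)^2+f(\circ)^2 .$$
The inequality uses $(s-t)^2\le s^2/(1-\sigma)+t^2/\sigma$ and $\sum_x\eta(x)\beta(x)\le\sigma$. Since $(1-\sigma)^{-2}\le16/9$, this proves (8) with $R(x,y)=(m-1)\eta(x)\eta(y)k(x,y)^2$. The bound on the sums of $R$ is (9). $\square$

We will use the following consequence of (7). Let $b>0$, and let $H$ be continuous on $[0,\infty)$ and twice differentiable on $(0,\infty)$. If $sH''(s)\le A$ on $(0,2b]$ for some $A\ge0$, then
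$$\mathbb E_nH\big(b(1+J(y))\big)\le H(b)+A\,b\,\mathbb E_nJ(y)^2 .\tag{10}$$
Indeed, $As\log s-H(s)$ is convex on $[0,2b]$. Apply Jensen's inequality to it, and use $(1+J)\log(1+J)\le J+J^2$.

### A.3 A potential function

For $j\in\{2,3\}$, let $\lambda_j=4^{j+1}$ and $f_j(b)=\min(\lambda_jb,1)^j$. Define the convex function $F_j$ by $F_j(0)=F_j'(0)=0$ and $bF_j''(b)=f_j(b)$. Then $F_j(b)=b\,\Psi_j(b)$, where, with $t=\lambda_jb$,
$$\Psi_j(b)=\begin{cases}\dfrac{t^j}{j(j+1)}&t\le1,\\[2mm] \log t-\dfrac{j-1}j+\dfrac j{(j+1)t}&t\ge1.\end{cases}$$
The function $\Psi_j$ is increasing, and we claim that
$$\Psi_j(b)\ge2\ \text{ for }b\ge\tfrac14,\qquad\quad\Psi_j(b)\ge\tfrac{32}9f_j(2b)\min(b,1)\ \text{ for }b\ge0.\tag{11}$$
The first inequality holds because $\log16-\frac23>2$. For the second, we consider four ranges.

- For $t\le1$, use $f_j(2b)\le(2t)^{j-1}$. The right side is then at most $t^2/9$ for $j=2$, and at most $t^3/18$ for $j=3$.
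- For $1\le t\le2$, the right side is at most $64/(9\lambda_j)\le1/(j(j+1))\le\Psi_j(b)$.
- For $b\ge1$, we have $\Psi_j(b)\ge\log64-\frac12>\frac{32}9$.
- For $2\le t\le\lambda_j$, the left side is concave and the right side is linear, and both endpoints have been checked.

**Lemma A.4 (Loads stay small on average).** *For $j\in\{2,3\}$, let $\Phi_n=\mathbb E_q[F_j(b_n)]=\sum_y\eta_n(y)\Psi_j(b_n(y))$. Then*
$$\sum_n\mathbb E\Phi_n\le2N\Phi_0=2K\,\mathbb E_\pi\Psi_j(a).$$

*Proof.* The equality is (5), and we may assume $\Phi_0<\infty$. For $n\le N-2$ and $m=N-n$, (10) gives
$$(m-1)(\mathbb E_n\Phi_{n+1}-\Phi_n)\le(m-1)\sum_y\eta_n(y)f_j(2b_n(y))\,\mathbb E_nJ(y)^2 .\tag{12}$$
We show that the right side is at most $\Phi_n/2$.

If $\sigma_n>\frac14$, it is at most $\sigma_n$ by (7). By (11) and Jensen's inequality,
$$\sigma_n\le\tfrac12F_j(\sigma_n)\le\tfrac12\Phi_n .\tag{13}$$

If $\sigma_n\le\frac14$, apply (8). Both $f_j(2b)$ and $\min(b,1)$ are nondecreasing in $b$, and $R$ is symmetric. Applying the rearrangement inequality to each pair $\{x,y\}$ gives
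$$\sum_{x,y}R(x,y)f_j(2b_n(y))\min(b_n(x),1)\le\sum_y\eta_n(y)f_j(2b_n(y))\min(b_n(y),1)\le\tfrac9{32}\Phi_n,$$
where the last step is (11). Multiplying by $16/9$ gives $\Phi_n/2$.

By induction, every $\mathbb E\Phi_n$ is finite, and (12) rearranges to
$$\tfrac12\mathbb E\Phi_n\le(N-n)\,\mathbb E\Phi_n-(N-n-1)\,\mathbb E\Phi_{n+1}.$$
This also holds for $n=N-1$ if the last term is omitted. Summing over $n$ proves the lemma. $\square$

### A.4 Proof of Theorem 4.1 and Corollary 4.2

Apply Lemma A.1 with $c=1$. Since $\ell(z)\le(z-1)^2$ for $z\ge\frac12$, we have $\ell(v_n)\le4(\zeta(b_n)-B_n)^2$. Chebyshev's association inequality gives $\mathbb E_q[b_n\zeta(b_n)]\ge\sigma_nB_n$. Expanding the square therefore yields
$$\sum_y\eta_n(y)\,\ell(v_n(y))\le4\,\mathbb E_q\big[b_n(\zeta(b_n)-B_n)^2\big]\le4\,\mathbb E_q\big[b_n\zeta(b_n)^2\big].$$

Next, $h(b)+4\zeta(b)^2\le\Psi_2(b)$ for all $b\ge0$:

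- For $b\le\frac1{64}$, this reads $4b^2\le(64b)^2/6$.
- For $\frac1{64}\le b\le\frac12$, (11) gives $\Psi_2(b)\ge\frac{32}9b\ge4b^2$.
- For $b>\frac12$, we have $\frac32+\log2b\le\log64b-\frac12\le\Psi_2(b)$.

Lemmas A.1 and A.4 now give
$$\mathrm{KL}(P\|\overline P)\le2K\,\mathbb E_\pi\Psi_2(a).\tag{14}$$
To obtain (2), we check that $2\Psi_2(b)\le\log(1+t^2)$ for $t=64b$. For $t\le1$, we have $t^2/3\le\log(1+t^2)$. For $t\ge1$, put $s=1/t$ and use $\frac43s-1\le\frac12s^2\le\log(1+s^2)$. This proves Theorem 4.1.

For the corollary, $f_2(b)\le(64b)^2$ implies $\Psi_2(b)\le(64b)^2/6$ for all $b$. Then (14) and $64^2/3<37^2$ give the first bound of (3). The second follows from (2), the inequality $\log(1+t^2)\le\frac2\alpha\log(1+t^\alpha)$, and Jensen's inequality.

Finally, $N\log(1+(64Ku/N)^2)$ tends to zero pointwise and is at most $64Ku$. If $\rho=\mathbb E_\pi[u]<\infty$, dominated convergence gives $N\,\mathrm{KL}(P\|\overline P)\to0$. $\square$

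### A.5 Proof of Theorem 4.3

Here $\lesssim$ hides universal constants, and $\Phi_n$ is the potential with $j=3$. Let $\Gamma=K\,\mathbb E_\pi\log(1+a^3)$, which we may assume finite. The formula for $\Psi_3$ shows that
$$h(b)+\min(b,1)^3\lesssim\Psi_3(b)\lesssim\log(1+b^3).$$
Together with Lemma A.4 and Jensen's inequality, this gives
$$N\Phi_0+\sum_n\mathbb E\Phi_n\lesssim\Gamma,\qquad\sigma_n^4\lesssim F_3(\sigma_n)\le\Phi_n .\tag{15}$$
For random functions $\psi_n$ on $\mathcal Y$ determined by $Y_{\le n}$, define a seminorm by
$$\|\psi\|^2=\sum_n\mathbb E\sum_y\eta_n(y)\,\psi_n(y)^2 .$$

**Expansion of the cost.** Let $\mu=\mathbb E_\pi\zeta(a)$ and $c=(1-B_0)/(1-\mu)$. Then
$$c\,v_n=\frac{(1-\zeta(b_n))(1-B_0)}{(1-\mu)(1-B_n)} .$$
The four quantities $\zeta(b_n),\mu,B_n,B_0$ lie in $[0,\frac12]$. Taylor's theorem at the origin gives
$$\ell(c\,v_n)=\tfrac12\big(\zeta(b_n)-\mu-B_n+B_0\big)^2+O\big(\zeta(b_n)^3+\mu^3+B_n^3+B_0^3\big).$$
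Insert this in Lemma A.1. By (15), the term $h$ and the cubic terms contribute $O(\Gamma)$. For the last three cubic terms, use $K\mu^3\le K\,\mathbb E_\pi\zeta(a)^3$, $\sigma_nB_n^3\le\sigma_n^4$, and $KB_0^3\le N\sigma_0^4$. Hence
$$\mathrm{KL}(P\|\overline P)\le\tfrac12\Big(\|\zeta(a)-\mu\|+\|\zeta(b_n)-\zeta(a)\|+\|B_n-B_0\|\Big)^2+O(\Gamma).$$
By (5), $\|\zeta(a)-\mu\|^2=K\operatorname{Var}_\pi(\zeta(a))$. To prove (4), it remains to show that the other two squared seminorms are $O(\Gamma)$.

**Two tools.** First, let $n\le N-2$ and $m=N-n$. For any $\chi:\mathcal Y\to[0,1]$ determined by $Y_{\le n}$,
$$(m-1)\sum_y\eta_n(y)\chi(y)^2\,\mathbb E_nJ(y)^2\lesssim\sum_y\eta_n(y)\chi(y)^3+\Phi_n .\tag{16}$$
For $\sigma_n>\frac14$, this follows from (7) and (13). For $\sigma_n\le\frac14$, it follows from (8), the symmetry of $R$, and the inequality $s^2t\le s^3+t^3$ for $s,t\ge0$.

Second, an integrable adapted sequence with $U_0=0$ satisfies
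$$\sum_n\mathbb EU_n=\sum_{n\le N-2}(N-n-1)\,\mathbb E[U_{n+1}-U_n].\tag{17}$$

**Fluctuation of the loads.** For $a>0$ and $b\ge0$, let
$$H_a(b)=\int_a^b(b-s)\,\frac{\zeta(a)^2+\zeta(s)^2}{s}\,ds\ \ge0 .$$
With $d=\max(a,b)$, we have
$$H_a(b)\ge\frac{\zeta(d)^2(b-a)^2}{32\,d}\ge\frac{b\,(\zeta(b)-\zeta(a))^2}{32}.$$
For the first inequality, keep only $\zeta(a)^2$ in the integrand when $b\le a$. When $b>a$, integrate only over $[(a+b)/2,b]$, where $\zeta(s)\ge\zeta(b)/2$. The second inequality holds because $\zeta(s)/s$ is nonincreasing, so that $|\zeta(b)-\zeta(a)|\le\zeta(d)|b-a|/d$.

Let $U_n=\sum_yq(y)H_{a(y)}(b_n(y))$. We omit the items with $a(y)=0$, for which $b_n(y)=0$ at all times. By (10),
$$\mathbb E_nU_{n+1}-U_n\le\sum_y\eta_n(y)\big[\zeta(a(y))^2+\zeta(2b_n(y))^2\big]\,\mathbb E_nJ(y)^2 .$$
Apply (16) with $\chi=\zeta(a)$ and with $\chi=\zeta(2b_n)$. Then (17), (5) and (15) give
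$$\|\zeta(b_n)-\zeta(a)\|^2\le32\sum_n\mathbb EU_n\lesssim K\,\mathbb E_\pi\zeta(a)^3+\sum_n\mathbb E\Phi_n\lesssim\Gamma .$$

**Fluctuation of the normalization.** The increment $\delta=\sigma_{n+1}-\sigma_n=\sum_y\eta_n(y)J(y)$ has conditional mean zero. It satisfies $|\delta|\le\sigma_n$ and $\delta^2\le\sigma_n\sum_y\eta_n(y)J(y)^2$.

The function $s(s-\sigma_0)^2$ has second derivative at most $12\sigma_n$ on $[0,2\sigma_n]$. So $U'_n=\sigma_n(\sigma_n-\sigma_0)^2$ satisfies
$$\mathbb E_nU'_{n+1}-U'_n\le6\sigma_n^2\sum_y\eta_n(y)\,\mathbb E_nJ(y)^2 .$$
Using (16) with the constant $\chi=\sigma_n$, followed by (17) and (15), we get $\|\sigma_n-\sigma_0\|^2=\sum_n\mathbb EU'_n\lesssim\Gamma$.

The difference $D_n=\sigma_n-B_n=\mathbb E_q(b_n-\frac12)_+$ is at most $\min(1,\Phi_n)$, by (11). Thus $\|D_n\|^2+\|D_0\|^2\le\sum_n\mathbb E\Phi_n+N\Phi_0\lesssim\Gamma$. The triangle inequality gives $\|B_n-B_0\|^2\lesssim\Gamma$, which completes the proof of (4).

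**The two special cases.** Since $\zeta$ is $1$-Lipschitz, $\operatorname{Var}_\pi(\zeta(a))\le K^2\operatorname{Var}_\pi(u)/N^2$. Also, $N^2\log(1+a^3)$ tends to zero pointwise and is $O(K^2u^2)$. So $N^2\Gamma\to0$ when $\tau<\infty$, which gives part 1. If $q=\pi$, then $a\equiv K/N$. The variance term vanishes and $\Gamma\le K^4/N^3$, which gives part 2. $\square$

### A.6 Proof of Theorem 4.4

**The instance.** Fix $0<t<s<1$ and let $\mathcal Y=[K]\times\{0,1\}$. Both items of cluster $i$ have as embedding the $i$th coordinate vector of $\mathbb R^K$. Item $(i,1)$ has quality $s$ and proposal probability $t/K$. Item $(i,0)$ has quality $1-s$ and proposal probability $(1-t)/K$.

The $K$-DPP takes one item per cluster, with independent Bernoulli$(s)$ types. Under $\pi$, the inclusion ratio equals $u_+=s/t$ with probability $s$, and $u_-=(1-s)/(1-t)<1$ otherwise. Put $\Delta=u_+-u_-$.

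A pool is nondegenerate exactly when all its cluster counts $n_1,\dots,n_K$ are positive. Given these counts, the output types are independent Bernoulli$(\theta(n_i))$, where
$$\theta(n)=\mathbb E\,\frac{u_+x}{u_-+\Delta x},\qquad nx\sim\mathrm{Bin}(n,t).$$

**The bias in one cluster.** Let $d=x-t$. Since $u_-+\Delta t=1$,
$$\frac{u_+x}{u_-+\Delta x}=s+u_+u_-\Big(d-\frac{\Delta d^2}{1+\Delta d}\Big).$$
We have $\mathbb Ed=0$, $\mathbb Ed^2=t(1-t)/n$, and $\mathbb Ed^3=(1-2t)\,\mathbb Ed^2/n$. By Cauchy–Schwarz,
$$s-\theta(n)\ge u_+u_-\Delta\,\frac{(\mathbb Ed^2)^2}{\mathbb Ed^2+\Delta\,\mathbb Ed^3}\ge\frac{s(1-s)\Delta}{n+\Delta}.$$
Also $\theta(n)\le\Pr(x>0)\le nt$. The counts sum to $N$, so by convexity every possible vector of counts satisfies
$$\frac1K\sum_i\theta(n_i)\le\theta^*:=\min\Big(s-\frac{s(1-s)K\Delta}{N+K\Delta},\ \frac{Nt}K\Big)<s.\tag{18}$$

**From bias to divergence.** Let $T$ count the items of type $1$ in a set. For $z\ge0$, (18) and the AM–GM inequality give $\mathbb E_{\overline P}\,e^{zT}\le(1+\theta^*(e^z-1))^K$. By the variational formula for KL,
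$$\mathrm{KL}(P\|\overline P)\ge K\sup_{z\ge0}\big[zs-\log(1+\theta^*(e^z-1))\big]=K\,\mathrm{kl}(s\|\theta^*),\tag{19}$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

**Part 1.** Take $s=\frac12$, and choose $t$ so that $\Delta=2\sqrt V$. This is possible because $\Delta$ ranges over $(0,\infty)$ as $t$ ranges over $(0,\frac12)$. Then $\operatorname{Var}_\pi(u)=\Delta^2/4=V$ and $u\le1+\Delta$.

By (18), $\theta^*\le\frac12-\epsilon$ with $\epsilon=K\Delta/(4(N+K\Delta))$. Pinsker's inequality in (19) gives $\mathrm{KL}(P\|\overline P)\ge2K\epsilon^2=\Lambda$.

For total variation, consider the event $T\ge K(1-\epsilon)/2$. By Hoeffding's inequality, it has probability at least $1-e^{-K\epsilon^2/2}$ under $P$. Applying the same inequality conditionally on the counts, it has probability at most $e^{-K\epsilon^2/2}$ under $\overline P$. Since $K\epsilon^2/2=\Lambda/4$, the claim follows.

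**Part 2.** Put
$$r=(M-1)\Big(\frac KN\Big)^\alpha,\qquad s=\min\Big(\frac12,\frac r{4^\alpha}\Big),\qquad A=\Big(\frac rs\Big)^{1/\alpha}\ge4,\qquad t=\frac{sK}{AN}.$$
Then $\mathbb E_\pi[u^\alpha]\le1+s(AN/K)^\alpha=M$, and $\theta^*\le s/A$ by (18). Therefore
$$\mathrm{kl}(s\|\theta^*)\ge\mathrm{kl}(s\|s/A)\ge s\,(\log A-1+1/A)\ge0.45\,s\log A .$$
The last step holds because $(1-1/A)/\log A$ is decreasing and is below $0.55$ at $A=4$.

If $s=r/4^\alpha$, then $A=4$ and $s\ge r/16$, so the right side is at least $r/27\ge\frac1{27}\log(1+r)$. If $s=\frac12$, then $1+r=1+A^\alpha/2\le A^2$, so the right side is at least $0.11\log(1+r)$. In both cases, (19) proves the claim. $\square$
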